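# Multiple Kernel Clustering at the Price of One Kernel: Tight Bounds on Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many kernel evaluations are needed to cluster $n$ samples into $k$ groups from $V$ base kernels. Existing methods spend $\widetilde O(nVk/\varepsilon)$ evaluations on a $(1+\varepsilon)$-approximate $k$-means partition of the consensus kernel. We prove that, for large $n$,
$$O(nV)+\widetilde O(nk/\varepsilon)$$
evaluations suffice, and that both terms are necessary. This is the cost of a single kernel plus a constant number of entries per sample and view. For bounded kernels and additive error $\varepsilon n$, the dependence on $V$ disappears: the expectation of a random kernel can be clustered about as cheaply as a kernel whose entries are given exactly. The base kernels are arbitrary positive semidefinite matrices, and no data distribution, separation or eigengap is assumed.

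The proof has two main parts. One is an unbiased estimator of feature-space inner products that reads logarithmically many entries. The other is an inequality showing that noisy distance comparisons cause only a second-order loss. We also prove that the bound fails for the relative-error spectral relaxation and for unrestricted weight learning.

## 1. Introduction

The basic cost of a kernel method is the number of kernel entries that it computes. For kernel $k$-means with one kernel, this cost is understood. About $nk/\varepsilon$ entries are sufficient (Musco & Musco, 2017) and necessary (Fernández et al., 2019) to partition $n$ samples within a factor $1+\varepsilon$ of the optimum. Multi-view data provide $V$ base kernels, and the matrix to be clustered is their weighted average. This consensus kernel is the expectation of a randomly chosen base kernel, and each of its entries costs $V$ evaluations. We ask whether clustering must pay this factor.

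Multiple kernel clustering (MKC) has many formulations (Zhao et al., 2009; Huang et al., 2012; Liu, 2022), most of which start from all $Vn^2$ entries. Liang et al. (2024) obtain a scalable method by treating each base kernel as a perturbation of a nearly rank-$k$ expectation. They read $s$ anchor columns in every view and fuse rank-$k$ approximations of these columns, at a cost of $nVs$ evaluations. To our knowledge, the best guarantee for arbitrary kernels comes from applying the method of Musco & Musco (2017) to the consensus kernel. It costs $\widetilde O(nVk/\varepsilon)$ evaluations. In all these bounds, the number of views multiplies the cost of one kernel.

Sampling views is the natural remedy, but it meets two obstacles. First, a single view may hold the only evidence that a sample is an outlier, and a relative-error guarantee cannot ignore that evidence. Second, sampling makes distances noisy. Estimating a distance to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ draws, whereas the single-kernel budget allows only $\varepsilon^{-1}$ per center.

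We overcome both obstacles. Our contributions are the following.

1. We compute a $(1+\varepsilon)$-approximate partition from $3nV+\widetilde O(nk/\varepsilon)$ evaluations, plus a term that depends on $n$ only through $\log n$. The running time has the same order, apart from one call to a $k$-means solver on a small sample. Weights that are bounded away from zero can be learned with the same order of evaluations.

2. For bounded kernels and additive error $\varepsilon n$, we compute a partition or a spectral embedding from $\widetilde O(nk/\varepsilon)$ evaluations when $n$ is large, regardless of the number of views.

3. We show that the first bound is optimal up to logarithmic factors. We also prove lower bounds of $\Omega(nV\sqrt k/\log n)$ for the relative-error spectral relaxation and $\Omega(nVk)$ for unrestricted weights. Thus the discrete clustering problem can require fewer evaluations than its relaxation.

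Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the two main tools and the algorithm. Section 5 states the guarantees and lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

We review the cost of clustering with one kernel and then turn to several kernels.

### 2.1. Kernel Evaluations in Clustering

Nyström methods give relative-error guarantees for kernel $k$-means (Musco & Musco, 2017; Wang et al., 2019). The lower bound of Fernández et al. (2019) matches the former up to a logarithmic factor. These papers are the closest predecessors of ours. Coresets yield good centers from $\widetilde O(nk)$ evaluations (Jiang et al., 2021), after which the samples must still be labeled. Column sampling also approximates eigenvectors of bounded matrices (Bhattacharjee et al., 2026). All these methods use exact entries, so their cost grows by a factor $V$ on a consensus kernel.

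Other savings are possible when the feature map is known. Random features preserve Gaussian kernel distances (Chen & Phillips, 2017), and coordinate sampling estimates Euclidean distances to centers (Cornelissen et al., 2023). Both have inverse-square dependence on the accuracy, and neither applies to a kernel that is available only through its entries.

### 2.2. Multiple Kernel Clustering

Let $\operatorname{cost}_v(\sigma)$ be the kernel $k$-means cost of a labeling $\sigma$ in view $v$. With fixed weights $w_v\ge0$, MKC minimizes $\sum_v w_v\operatorname{cost}_v(\sigma)$. Multiple kernel $k$-means (Huang et al., 2012) also learns the weights. Its discrete form is
$$\min_{\sigma}\ \min_{\gamma\ge0,\ \sum_v\gamma_v=1}\ \sum_{v=1}^V\gamma_v^2\operatorname{cost}_v(\sigma).\tag{1}$$
The labeling is often relaxed to a matrix with $k$ orthonormal columns.

Liang et al. (2024) use equal weights and a rank-$k$ consensus. Their analysis compares the anchor solution with the full solution under a Gaussian model and an eigengap condition. We instead bound the clustering objective itself, for every input.

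## 3. Notations and Assumptions

**Mathematical notations.** We assume $2\le k\le n$ and $0<\varepsilon\le1/10$. The symbol $\widetilde O$ hides powers of $\log(n/\varepsilon)$, and $\operatorname{poly}$ denotes a fixed polynomial.

The base kernels $K_1,\dots,K_V\in\mathbb R^{n\times n}$ are positive semidefinite. An *evaluation* returns one entry $K_v(i,j)$, and evaluations may be chosen adaptively. An evaluation, a real arithmetic operation and a uniform random draw each take unit time. Unless stated otherwise, fixed weights are absorbed into the kernels, so that the consensus kernel is $K=\sum_vK_v$.

Write $K_v(i,j)=\langle x_{i,v},x_{j,v}\rangle$ and identify sample $i$ with $x_i=(x_{i,1},\dots,x_{i,V})$. The algorithm never sees these vectors. A subscript $v$ denotes the block of a vector, or the block of rows of a matrix, that belongs to view $v$. For centers $C=(c_1,\dots,c_k)$, put
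$$\operatorname{dist}(x,C)=\min_p\|x-c_p\|,\qquad \operatorname{cost}(C)=\sum_i\operatorname{dist}^2(x_i,C).$$
The cost of a labeling $\sigma:[n]\to[k]$ is the sum of squared distances to its centroids. Equivalently, $\operatorname{cost}(\sigma)=\operatorname{Tr}(K(I-P_\sigma))$, where $P_\sigma$ projects onto the span of the cluster indicators. The two costs have the same minimum, denoted $\mathrm{OPT}$.

**Assumption 3.1.** We are given a solver that finds an $\alpha$-approximate $k$-means partition of a weighted point set from its Gram matrix, where $1\le\alpha\le n$.

Exhaustive search gives $\alpha=1$ and needs no further evaluations. Polynomial-time solvers with constant $\alpha$ also exist (Kanungo et al., 2004).

**Definition 3.2.** A *reference system* assigns to each sample a reference $b_i$, which is a sample or the zero vector. It also provides numbers $r_{i,v}\ge\|y_{i,v}\|$, where $y_i=x_i-b_i$. We write $B$ for the number of references used, and
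$$r_i^2=\sum_vr_{i,v}^2,\qquad R=\sum_ir_i^2.$$

Tables for sampling in proportion to these numbers take $O(nV)$ time to build, and we regard them as part of the reference system. An inner product of $y_{i,v}$ with $x_{j,v}$ or $y_{j,v}$ costs at most four evaluations.

## 4. Motivation and Method

We first state the two results on which the method rests, and then describe the algorithm.

### 4.1. Theoretical Analysis of Sampled Distance Comparisons

To decide which of two centers is closer to a sample, we need an inner product with their difference. If the centers are combinations of $m$ samples, computing it directly costs $Vm$ evaluations. An unbiased estimate is much cheaper.

**Theorem 4.1.** *Fix a reference system and $\beta\in(0,1]$. Let the $d$ columns of $W$ be given linear combinations of the same $m$ samples, and put $L=1+\lceil\log_2m\rceil$. After a randomized preprocessing with $V\operatorname{poly}(m,d,1/\beta)$ evaluations and operations, one can draw, for any $i$, independent copies of a vector $Z_i$ with*
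$$\mathbb EZ_i=W^\top y_i,\qquad \mathbb E\|Z_i\|^2\le6L\|W\|_F^2\,(r_i^2+\theta_i^2).$$
*In expectation, a draw takes at most $4L$ evaluations and $O(dL)$ operations. The numbers $\theta_i\ge0$ are determined by the preprocessing, and the expectation of $\sum_i\theta_i^2$ over the preprocessing is at most $\beta R$.*

**Remark.** Up to the factor $L$ and the small terms $\theta_i$, this is the variance obtained by reading one random coordinate of $y_i$ (Clarkson et al., 2012). Coordinates are unavailable here. We replace them with a sequence of sparse approximations in each view, built by the perceptron argument that Cotter et al. (2013) use to sparsify a kernel predictor. We then sample one term of the resulting telescoping sum, as in multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015).

Theorem 4.1 alone leaves an $\varepsilon^{-2}$ dependence, because many samples might be nearly tied between two centers. The next result shows that many near ties would allow us to improve the centers.

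Let $\Delta_{pq}=\|c_p-c_q\|$ and $u_{pq}=(c_q-c_p)/\Delta_{pq}$, with $u_{pq}=0$ when $c_p=c_q$. For an integer $1\le h\le k$ and a number $s>0$, the *$(h,s)$-perturbation* $\widetilde C$ of $C$ is
$$\widetilde c_p=c_p+s\sum_{q\ne p}\zeta_{pq}u_{pq}.$$
The $\zeta_{pq}$ are independent over ordered pairs. Each equals $1$ with probability $1/(2h)$, equals $-1$ with probability $1/(2h)$, and is zero otherwise.

**Theorem 4.2.** *Let $x$ be any point and let $q\in[k]$. Let $\mathcal N\subseteq[k]\setminus\{q\}$ have at most $h$ elements, each satisfying*
$$0\le\|x-c_p\|^2-\|x-c_q\|^2\le s\Delta_{pq}/2.$$
*Then*
$$\mathbb E\operatorname{dist}^2(x,\widetilde C)\le\|x-c_q\|^2-\frac{s}{8h}\sum_{p\in\mathcal N}\Delta_{pq}+\frac{2ks^2}{h}.$$

**Remark.** Near ties produce a gain linear in $s$, while the price of the perturbation is quadratic. Hence near ties are scarce whenever perturbation fails to improve $C$. It is classical that optimal quantizers put no mass on cell boundaries (Graf & Luschgy, 2000), and Levrard (2015) assumes a margin condition to obtain fast statistical rates. Theorem 4.2 gives a quantitative margin property that an algorithm can enforce on arbitrary data.

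### 4.2. Proposed Method

Each sample chooses its label by a knockout tournament among the centers. In every round, its remaining centers are paired uniformly at random, with one bye if their number is odd. The center that appears closer wins each pair. Comparisons use the identity
$$\|x_i-c_p\|^2-\|x_i-c_q\|^2=\|b_i-c_p\|^2-\|b_i-c_q\|^2+2\langle y_i,c_q-c_p\rangle.\tag{2}$$
The first two terms on the right are precomputed. The last is estimated by Theorem 4.1.

There are $T=\lceil\log_2k\rceil$ rounds. For $j=0,\dots,T-1$, round $j$ starts with $h_j+1=\lceil k/2^j\rceil$ centers. Set
$$s_j^2=\frac{\varepsilon Rh_j}{2nk},\qquad \eta_j=\frac{s_j}{16T}.\tag{3}$$
In round $j$, the estimate for sample $i$ is the median of $O(\log n)$ averages, each of $\lceil24L(1+r_i^2/\eta_j^2)\rceil$ draws.

Early rounds make many coarse comparisons, and late rounds make a few accurate ones. Random pairing makes the coarse comparisons affordable, because the best center is unlikely to meet any particular rival early.

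### 4.3. Optimization

**1. Computing the references.** We use successive sampling (Mettu & Plaxton, 2004). A sample finds an approximately nearest anchor by inspecting a few random views per comparison. It then reads all $V$ views for that anchor only. This detects outliers and gives $R=O(\log n)\,\mathrm{OPT}$.

**2. Computing the centers.** We run the solver on a small importance sample (Feldman & Langberg, 2011) and replace each centroid by an average of $\lceil1/\varepsilon\rceil$ samples (Inaba et al., 1994). We then apply random $(h_j,s_j)$-perturbations for as long as they noticeably reduce the estimated cost.

> **Algorithm 1: Tournament Multiple Kernel Clustering**
>
> **Input:** evaluation access to $K_1,\dots,K_V$; parameters $k$ and $\varepsilon$; a solver.
>
> 1. Compute a reference system (Lemma A.1).
> 2. Compute centers that perturbation no longer improves (Lemma A.2).
> 3. For each pair $p<q$, preprocess $W=c_q-c_p$ by Theorem 4.1, with $\beta=\varepsilon^2/(800T^2k^2)$. Compute all distances between references and centers.
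> 4. Run the tournament for every sample.
>
> **Output:** the winning label of each sample.

If $R=0$, the input is a weighted set of $B$ points, which we pass directly to the solver. We assume $R>0$ from now on.

## 5. Theoretical Analysis

We first bound the cost and accuracy of the method, and then show that its cost is nearly optimal.

**1. Complexity and degree of approximation.** The following is our main result.

**Theorem 5.1.** *For arbitrary positive semidefinite base kernels, Algorithm 1, run with accuracy parameter $\Theta(\varepsilon/\log n)$, returns with probability at least $0.9$ a labeling with*
$$\operatorname{cost}(\sigma)\le(1+\varepsilon)\,\alpha\,\mathrm{OPT}.$$
*The number of evaluations is at most*
$$3nV+\widetilde O(nk/\varepsilon)+V\operatorname{poly}(k,1/\varepsilon,\log n).$$
*The running time has the same order, apart from one call to the solver on $\operatorname{poly}(k,1/\varepsilon,\log n)$ points.*

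**Remark.** The last term is at most $nV$ once $n$ exceeds a fixed polynomial in $k/\varepsilon$. Taking $\alpha=1$ then gives the bound in the abstract. Up to logarithms, it improves the previous bound by the factor $\min\{V,k/\varepsilon\}$.

The term $nV$ is spent only on the references. For bounded kernels, including Gaussian kernels, it can be avoided if additive error is acceptable.

**Theorem 5.2.** *Suppose $K_v(i,i)\le1$ for all $v$ and $i$. Let $K=\mathbb E_{v\sim w}K_v$ for a given probability vector $w$. Each of the following can be found, with probability at least $0.9$, from*
$$\widetilde O(nk/\varepsilon)+\operatorname{poly}(k,1/\varepsilon,\log n)$$
*evaluations:*

*(a) a labeling with $\operatorname{cost}(\sigma)\le\alpha(\mathrm{OPT}+\varepsilon n)$;*

*(b) a matrix $U\in\mathbb R^{n\times k}$ with $U^\top U=I$ and $\operatorname{Tr}(U^\top KU)\ge\sum_{j\le k}\lambda_j(K)-\varepsilon n$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues.*

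**Remark.** Nothing in this bound depends on $V$. Part (b) provides the kind of spectral embedding that Liang et al. (2024) approximate with anchors, and it requires no eigengap.

Weights can also be learned, provided that no view is switched off. Write $\mathrm{OPT}_w=\min_\sigma\sum_vw_v\operatorname{cost}_v(\sigma)$.

**Corollary 5.3.** *Let $\Gamma\subseteq[1/\kappa,1]^V$ be a given nonempty compact set. With probability at least $0.8$, one can find $w\in\Gamma$ and $\sigma$ such that*
$$\sum_vw_v\operatorname{cost}_v(\sigma)\le(1+\varepsilon)\min_{w'\in\Gamma}\mathrm{OPT}_{w'},$$
*using $6nV+\widetilde O(nk/\varepsilon)+\operatorname{poly}(V,\kappa,k,1/\varepsilon,\log n)$ evaluations.*

**Remark.** This covers problem (1) with the added constraint $\gamma_v\ge\kappa^{-1/2}$. The corollary bounds evaluations only.

**2. Optimality.** The lower bounds hold for all adaptive randomized algorithms, with no restriction on running time.

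**Theorem 5.4.** *Let $n\ge4k$. Consider algorithms that succeed with probability at least $2/3$ on all base kernels with unit diagonal.*

*(a) Approximating the optimal labeling within any finite factor requires $\Omega(nV)$ evaluations. If $k$ and $1/\varepsilon$ exceed an absolute constant and $n$ is large enough in terms of them, the factor $1+\varepsilon$ requires $\Omega(nV+nk/\varepsilon)$ evaluations.*

*(b) Let $V\ge2$ and $k\ge5$. Minimizing $\operatorname{Tr}(K(I-UU^\top))$ over $U\in\mathbb R^{n\times k}$ with $U^\top U=I$, within any finite factor, requires $\Omega(nV\sqrt k/\log n)$ evaluations.*

*(c) Let $V\ge4$. Finding a pair $(\gamma,\sigma)$ that solves (1) within any finite factor requires $\Omega(nVk)$ evaluations.*

**Remark.** The term $nk/\varepsilon$ in (a) is due to Fernández et al. (2019). Their result also shows that a method which reads the same positions in all views needs $\Omega(nVk/\varepsilon)$ evaluations. Such a method cannot match Theorem 5.1, however it selects its anchors. Parts (b) and (c) explain the additive error in Theorem 5.2(b) and the restriction on the weights in Corollary 5.3.

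## 6. Conclusions and Limitations

For large $n$, multiple kernel $k$-means with fixed weights takes $nV+nk/\varepsilon$ evaluations, up to logarithmic factors. The costs of having many views and of having many clusters add. For bounded kernels and additive error, the number of views does not affect the cost.

The results have three limitations.

1. The preprocessing polynomial and the logarithmic factors are not optimized. We report no experiments and make no claim about speed at practical sample sizes.
2. The method is adaptive, since the entries it reads depend on earlier answers.
3. We do not determine the exact complexity of the two problems in Theorem 5.4(b) and (c).

## A. Proof

We use the median-of-means bound throughout. If $Z$ has variance at most $\tau^2$, then the median of $O(\log(1/\delta))$ independent averages of $N$ copies is within $2\tau/\sqrt N$ of $\mathbb EZ$ with probability at least $1-\delta$.

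### A.1. The proof of Theorem 4.1

Put $a_v=\|W_v\|_F^2$ and $a=\|W\|_F^2$. If $a=0$, take $Z_i=0$. A view with $a_v=0$ or $\sum_ir_{i,v}^2=0$ contributes nothing to $W^\top y_i$. We do not preprocess such a view, we return zero if it is drawn, and we omit it from the sums below.

**Preprocessing.** Fix a view $v$. Say that sample $i$ *violates* a matrix $G$ at level $\ell$ if
$$\|G^\top y_{i,v}\|^2>2^{-\ell}a_vr_{i,v}^2.$$
Start with $G=W_v$ and run phases $\ell=1,\dots,L-1$. In phase $\ell$, repeatedly draw $j$ with probability proportional to $r_{j,v}^2$. If $j$ violates $G$ at level $\ell$, update
$$G\leftarrow G-\frac{y_{j,v}\,y_{j,v}^\top G}{r_{j,v}^2}.$$
End the phase after $M=\lceil4^L/\beta\rceil$ consecutive draws without an update, and call the current matrix $G_{v,\ell}$. Also set $G_{v,0}=W_v$ and $G_{v,L}=0$.

Since $\|y_{j,v}\|\le r_{j,v}$, an update lowers $\|G\|_F^2$ by at least
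$$\|G^\top y_{j,v}\|^2/r_{j,v}^2>2^{-\ell}a_v.$$
Hence fewer than $2^\ell$ updates occur in phases $1,\dots,\ell$ together. We store $G$ through its coefficients on the $m$ given samples and on the vectors $y_{j,v}$ used in updates. The preprocessing therefore costs $\operatorname{poly}(m,d,1/\beta)$ per view.

Let $\chi_{i,v,\ell}$ indicate that $i$ violates $G_{v,\ell}$ at level $\ell$. We always have $\|G\|_F^2\le a_v$. The Cauchy–Schwarz inequality thus gives $\chi_{i,v,0}=0$ and
$$\|G_{v,\ell}^\top y_{i,v}\|^2\le a_vr_{i,v}^2\,(2^{-\ell}+\chi_{i,v,\ell}).\tag{4}$$

At most $2^\ell$ matrices are tested in phase $\ell$. A matrix that a random draw violates with probability $\omega$ ends the phase with probability $(1-\omega)^M$, and $\omega(1-\omega)^M\le1/M$. Summing over the tested matrices gives
$$\mathbb E\sum_ir_{i,v}^2\chi_{i,v,\ell}\le\frac{2^\ell}{M}\sum_ir_{i,v}^2.$$
Define $\theta_i^2=\sum_v\sum_{\ell<L}2^\ell r_{i,v}^2\chi_{i,v,\ell}$. Then $\mathbb E\sum_i\theta_i^2\le4^LR/M\le\beta R$.

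**A draw.** For $0\le\ell<L$, let $D_{v,\ell}=G_{v,\ell}-G_{v,\ell+1}$. These matrices sum to $W_v$. The columns of $D_{v,\ell}$ are combinations of at most $2^{\ell+1}$ stored vectors. For $\ell<L-1$, this follows by counting the updates in phase $\ell+1$. For $\ell=L-1$, it follows from $m+2^{L-1}\le2^L$.

Choose $v$ with probability $a_v/a$. Independently, choose $\ell\in\{0,\dots,L-1\}$ with probability $2^{-\ell-1}$, and return
$$Z_i=2^{\ell+1}\frac{a}{a_v}\,D_{v,\ell}^\top y_{i,v}.$$
With the remaining probability $2^{-L}$, return zero.

The telescoping sum gives $\mathbb EZ_i=W^\top y_i$. The expected number of evaluations is at most $\sum_\ell2^{-\ell-1}\cdot4\cdot2^{\ell+1}=4L$, and the bound on operations follows in the same way. Finally, $\|f-g\|^2\le2\|f\|^2+2\|g\|^2$ and (4) give
$$
\begin{aligned}
\mathbb E\|Z_i\|^2&=\sum_v\frac a{a_v}\sum_{\ell<L}2^{\ell+1}\|D_{v,\ell}^\top y_{i,v}\|^2\\
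&\le6\sum_v\frac a{a_v}\sum_{\ell<L}2^\ell\|G_{v,\ell}^\top y_{i,v}\|^2\le6a\,(Lr_i^2+\theta_i^2).\qquad\square
\end{aligned}
$$

### A.2. The proof of Theorem 4.2

Indices with $\Delta_{pq}=0$ can be removed from $\mathcal N$. For $p\in\mathcal N$, let $A_p$ be the event that $p$ is the only element of $\mathcal N$ with $\zeta_{pq}=1$. These events are disjoint, and
$$\Pr(A_p)=\frac1{2h}\Big(1-\frac1{2h}\Big)^{|\mathcal N|-1}\ge\frac1{4h}.$$
They depend only on variables $\zeta$ whose second index is $q$.

Put $t_p=\|x-c_p\|^2-\|x-c_q\|^2$. Expanding the second square gives
$$2\langle x-c_p,u_{pq}\rangle=\Delta_{pq}+t_p/\Delta_{pq}\ge\Delta_{pq}.$$
Conditionally on $A_p$, the center $\widetilde c_p$ equals $c_p+su_{pq}$ plus a mean-zero vector of second moment at most $ks^2/h$. Using $t_p\le s\Delta_{pq}/2$ and $h\le k$, we obtain
$$
\begin{aligned}
\mathbb E\big[\|x-\widetilde c_p\|^2\mid A_p\big]&\le\|x-c_q\|^2+t_p-s\Delta_{pq}+s^2+ks^2/h\\
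&\le\|x-c_q\|^2-s\Delta_{pq}/2+2ks^2/h.
\end{aligned}
$$
The center $\widetilde c_q$ is independent of all the events $A_p$, and $\mathbb E\|x-\widetilde c_q\|^2\le\|x-c_q\|^2+ks^2/h$.

Bound $\operatorname{dist}(x,\widetilde C)$ by the distance to $\widetilde c_p$ on $A_p$, and by the distance to $\widetilde c_q$ when no $A_p$ occurs. Taking expectations proves the theorem. $\square$

### A.3. The proof of Theorem 5.1

We treat the references, the centers and the tournament in three lemmas.

**Lemma A.1.** *With $3nV+\widetilde O(nk)+V\operatorname{poly}(k,\log n)$ evaluations, and time of the same order, one can compute a reference system with $B=O(k\log^2n)$. With probability at least $0.99$, it satisfies $R\le32(1+\log_2n)\,\mathrm{OPT}$.*

*Proof.* We first find approximately nearest anchors. Let $S$ be a set of samples whose Gram matrices are known in all views, and let $x$ be any sample. For $a,a'\in S$, put $u=a'-a$ and $\mu=(a+a')/2$. Then
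$$\|x-a\|^2-\|x-a'\|^2=2\langle x-\mu,u\rangle.$$
If $u\ne0$, draw $v$ with probability $\|u_v\|^2/\|u\|^2$ and form
$$2\langle x_v-\mu_v,u_v\rangle\,\|u\|^2/\|u_v\|^2.$$
This costs two evaluations and is unbiased. Its second moment is at most
$$4\|x-\mu\|^2\|u\|^2\le\big(2\|x-\mu\|^2+\|u\|^2/2\big)^2=\big(\|x-a\|^2+\|x-a'\|^2\big)^2.$$

Let $J=\lceil\log_2n\rceil$ and $\delta=1/(4J)$. With $O(\log^3n)$ draws, median-of-means has error at most $\delta(\|x-a\|^2+\|x-a'\|^2)$, except with an arbitrarily small inverse-polynomial probability. The winner's squared distance is then at most $(1+\delta)/(1-\delta)$ times the loser's. A knockout tournament on $S$ has at most $J$ rounds, and
$$\Big(\frac{1+\delta}{1-\delta}\Big)^J\le e^{2/3}<2.$$
It therefore finds an anchor whose squared distance to $x$ is at most twice the minimum, using $\widetilde O(|S|)$ evaluations.

Now read all $nV$ diagonal entries and set $A=[n]$. While $A$ is nonempty, do the following.

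1. Draw $O(k\log n)$ uniform samples $S$ from $A$ and read their Gram matrices.
2. For each $i\in A$, find an anchor $a_i\in S$ as above, and read $K_v(i,a_i)$ for all $v$.
3. Remove the $\lceil|A|/2\rceil$ samples closest to their anchors. Their anchors become their references, and we set $r_{i,v}=\|y_{i,v}\|$.

There are at most $1+\log_2n$ iterations, and the sizes of $A$ sum to at most $2n$. This gives the bounds on $B$ and on the cost.

Fix an optimal clustering. In any iteration, at least $3|A|/4$ samples of $A$ have squared distance at most $4\,\mathrm{OPT}/|A|$ to their optimal center. Group these samples by center. Groups smaller than $|A|/(4k)$ contain at most $|A|/4$ samples in total, and $S$ meets every other group with high probability.

Hence at least $\lceil|A|/2\rceil$ samples have squared distance at most $16\,\mathrm{OPT}/|A|$ to $S$. Every removed sample then has $r_i^2\le32\,\mathrm{OPT}/|A|$, so the iteration adds at most $32\,\mathrm{OPT}$ to $R$. A union bound over the iterations, groups and comparisons completes the proof. $\square$

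The next two lemmas hold for any reference system. Put $F(C)=\operatorname{cost}(C)+R$.

**Lemma A.2.** *One can compute centers $C$ that are linear combinations of the same $k\lceil1/\varepsilon\rceil$ samples and that, with probability at least $0.99$, satisfy the following.*

*(i) $\operatorname{cost}(C)\le\alpha\,\mathrm{OPT}+O(\alpha\varepsilon)(\mathrm{OPT}+R)$.*

*(ii) For each $j<T$, the $(h_j,s_j)$-perturbation has $\mathbb E\operatorname{cost}(\widetilde C)\ge\operatorname{cost}(C)-6\varepsilon F(C)$.*

*This takes $V\operatorname{poly}(B,k,1/\varepsilon,\log n)$ evaluations and operations, $O(n)$ further operations, and one call to the solver on $\operatorname{poly}(B,k,1/\varepsilon,\log n)$ points.*

*Proof.* **Estimating costs.** Let $n_i$ be the number of samples that share the reference of $i$. Define the probability vector
$$\pi_i=\frac{r_i^2}{2R}+\frac1{2Bn_i}.$$
Each of these $n_i$ samples $i'$ satisfies $\operatorname{dist}^2(b_i,C)\le2r_{i'}^2+2\operatorname{dist}^2(x_{i'},C)$. Averaging gives $\operatorname{dist}^2(b_i,C)\le2F(C)/n_i$. Therefore, for every $C$,
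$$\operatorname{dist}^2(x_i,C)\le2r_i^2+4F(C)/n_i\le8BF(C)\,\pi_i.\tag{5}$$

Draw $N$ indices from $\pi$, and give a drawn index $i$ the weight $1/(N\pi_i)$. Let $\widehat{\operatorname{cost}}$ denote the cost on this weighted sample, and put $\widehat F=\widehat{\operatorname{cost}}+R$. By (5) and Hoeffding's inequality, any fixed $C$ satisfies
$$|\widehat F(C)-F(C)|\le\varepsilon F(C)\tag{6}$$
except with probability $2\exp(-N\varepsilon^2/(32B^2))$.

**Initial centers.** Let $t=\lceil1/\varepsilon\rceil$. Call $C$ *sparse* if each center is an average of $t$ samples, with repetition allowed. There are at most $n^{kt}$ sparse tuples.

Replacing the centroid of a weighted cluster by the average of $t$ independent draws from it multiplies its cost by $1+1/t$ in expectation. The method of conditional expectations finds a choice that is at least as good. Thus any partition of a weighted set yields a sparse tuple, supported on that set, whose cost on the set is larger by a factor of at most $1+\varepsilon$.

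Take $N=O(B^2kt\,\varepsilon^{-2}\log n)$. With probability at least $0.999$, inequality (6) holds for all sparse tuples and for one fixed optimal tuple. Run the solver on the weighted sample and convert its output to a sparse tuple $C_0$. Then
$$(1-\varepsilon)\operatorname{cost}(C_0)-\varepsilon R\le\widehat{\operatorname{cost}}(C_0)\le(1+\varepsilon)\alpha\big(\mathrm{OPT}+\varepsilon(\mathrm{OPT}+R)\big).$$
Hence $C_0$ satisfies (i).

**Local search.** Given the current $C$, draw $O(\varepsilon^{-1}\log(n/\varepsilon))$ perturbations for each $j<T$. Estimate $F$ at $C$ and at each perturbation with fresh samples. If some perturbation has $\widehat F(\widetilde C)\le(1-3\varepsilon)\widehat F(C)$, move to it and repeat. Otherwise stop. The centers remain in the span of those of $C_0$.

Suppose all estimates satisfy (6). Then each move multiplies $F$ by at most
$$\frac{(1-3\varepsilon)(1+\varepsilon)}{1-\varepsilon}\le1-\varepsilon,$$
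so (i) is preserved. Since $F\ge\mathrm{OPT}+R$ and $F(C_0)=O(\alpha)(\mathrm{OPT}+R)$, there are $O(\varepsilon^{-1}\log n)$ moves. We cap the search at this number. Polynomially many samples make all the estimates accurate with probability at least $0.999$.

Any trial with $F(\widetilde C)\le(1-5\varepsilon)F(C)$ passes the test, because $(1+\varepsilon)(1-5\varepsilon)\le(1-3\varepsilon)(1-\varepsilon)$. If such trials have probability greater than $\varepsilon$ for some $j$, then one is drawn except with probability $(\varepsilon/n)^{c}$, where $c$ is as large a constant as we wish.

By a union bound over the visited tuples, with probability at least $0.999$ the search does not stop at such a tuple. At the final $C$, for every $j$, we then have
$$\mathbb EF(\widetilde C)\ge(1-\varepsilon)(1-5\varepsilon)F(C)\ge(1-6\varepsilon)F(C).$$
Subtracting $R$ gives (ii). $\square$

**Lemma A.3.** *With probability at least $0.95$, Steps 2–4 of Algorithm 1 return a labeling with*
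$$\operatorname{cost}(\sigma)\le\alpha\,\mathrm{OPT}+O(\alpha\varepsilon)(\mathrm{OPT}+R).$$
*Apart from the solver, they use $\widetilde O(nk/\varepsilon)+V\operatorname{poly}(B,k,1/\varepsilon,\log n)$ evaluations and operations.*

*Proof.* Condition on the conclusion of Lemma A.2 and write $F=F(C)$. Let $\theta_i^2$ now denote the sum, over all pairs $p<q$, of the corresponding quantities in Theorem 4.1. By the choice of $\beta$ and Markov's inequality, with probability at least $0.99$,
$$\sum_i\theta_i^2\le\frac{\varepsilon^2R}{8T^2}.\tag{7}$$
Fix a preprocessing for which this holds.

**Accuracy of a comparison.** Note that
$$\frac{r_i^2+\theta_i^2}{1+r_i^2/\eta_j^2}\le\max\{\eta_j^2,\theta_i^2\}.$$
Theorem 4.1 and median-of-means therefore bound the error in $\langle y_i,c_q-c_p\rangle$ by $\Delta_{pq}\max\{\eta_j,\theta_i\}$. With probability at least $0.99$, this holds in all $n(k-1)$ comparisons. By (2), whenever $p$ defeats $q$ for sample $i$ in round $j$,
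$$\|x_i-c_p\|^2-\|x_i-c_q\|^2\le2\Delta_{pq}\max\{\eta_j,\theta_i\}.\tag{8}$$
We analyze a modified run in which every outcome that violates (8) is reversed. It always satisfies (8), and it agrees with the real run with probability at least $0.99$.

**One round.** Condition on the history before round $j$, and drop the index $j$ from $h_j$, $s_j$ and $\eta_j$. Let $q_i$ be the index of the closest remaining center of sample $i$, and let $d_i$ be its distance. Define
$$\Phi=\sum_id_i^2,\qquad \Psi=\Phi-\operatorname{cost}(C)+6\varepsilon F\ \ge0.$$
Primes denote values after the round. The distance $d_i$ changes only if $q_i$ loses. In that case, $d_i'$ is at most the distance to the center that defeated it.

Let $\mathcal N_i$ be the set of remaining indices $p\ne q_i$ with $\|x_i-c_p\|^2-d_i^2\le2\eta\Delta_{pq_i}$. It has at most $h$ elements, and $2\eta\le s/2$, so Theorem 4.2 applies. Sum its conclusion over $i$, and use Lemma A.2(ii) and the identity $2nks^2/h=\varepsilon R$. This gives
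$$\frac s{8h}\sum_i\sum_{p\in\mathcal N_i}\Delta_{pq_i}\le\Phi-\mathbb E\operatorname{cost}(\widetilde C)+\varepsilon R\le\Psi+\varepsilon F.\tag{9}$$

First consider the samples with $\theta_i\le\eta$. By (8), $q_i$ can lose only to an element of $\mathcal N_i$. It meets any given element with probability at most $1/h$. Since $2\eta=s/(8T)$, inequality (9) bounds the expected increase of $\Phi$ from these samples by
$$\frac{2\eta}h\sum_i\sum_{p\in\mathcal N_i}\Delta_{pq_i}\le\frac{\Psi+\varepsilon F}T.$$

Next consider the samples with $\theta_i>\eta$. Combining (8) with $\Delta_{pq_i}\le\|x_i-c_p\|+d_i$ gives $d_i'\le d_i+2\theta_i$. Hence
$$d_i'^2-d_i^2\le4d_i\theta_i+4\theta_i^2\le\frac\varepsilon Td_i^2+\frac{8T}\varepsilon\theta_i^2.$$
By (7), these samples add at most $\varepsilon(\Phi+R)/T$ to $\Phi$. Since $\Phi+R\le\Psi+F$, this is again at most $(\Psi+\varepsilon F)/T$.

Adding the two contributions yields
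$$\mathbb E[\Psi'+\varepsilon F]\le(1+2/T)(\Psi+\varepsilon F).$$

**All rounds.** Initially $\Psi=6\varepsilon F$. After $T$ rounds, its expectation is at most $7e^2\varepsilon F$. By Markov's inequality, with probability at least $0.99$ the final value of $\Phi$ is at most $\operatorname{cost}(C)+O(\varepsilon F)$. Centroids minimize the cost of a partition, so $\operatorname{cost}(\sigma)$ is at most this value. Lemma A.2(i) now gives the claimed accuracy.

**Cost.** In round $j$, sample $i$ makes at most $h_j$ comparisons. Each has expected cost $O(L^2\log n\,(1+r_i^2/\eta_j^2))$, where $L=O(\log(k/\varepsilon))$. By (3),
$$\sum_ih_j\Big(1+\frac{r_i^2}{\eta_j^2}\Big)=nh_j+\frac{512T^2nk}{\varepsilon}.$$
Step 4 therefore has expected cost $\widetilde O(nk/\varepsilon)$. We abort it if it exceeds $100$ times this bound, which happens with probability at most $0.01$. Lemma A.2 and Theorem 4.1 bound the costs of Steps 2 and 3. In total, we have excluded five events, each of probability at most $0.01$. $\square$

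*Proof of Theorem 5.1.* Lemma A.1 gives $B=O(k\log^2n)$ and $R=O(\log n)\,\mathrm{OPT}$. Apply Lemma A.3 with accuracy $c\,\varepsilon/\log n$ for a sufficiently small constant $c$. $\square$

### A.4. The proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* It suffices to obtain error $O(\varepsilon n)$ and then rescale $\varepsilon$.

Draw $m=\lceil k/\varepsilon^2\rceil$ views independently from $w$, and let $K'$ be their average. All entries of the base kernels lie in $[-1,1]$, so both $\mathbb E\|K'-K\|_F^2$ and $\mathbb E[\operatorname{Tr}(K'-K)]^2$ are at most $n^2/m$. Every orthogonal projector $P$ of rank at most $k$ has $\|P\|_F\le\sqrt k$. With probability at least $0.98$, we therefore have
$$|\operatorname{Tr}(K'-K)|\le10\varepsilon n,\qquad |\operatorname{Tr}(P(K'-K))|\le10\varepsilon n$$
for all such $P$. We may thus replace $K$ by $K'$ in both parts.

The kernel $K'$ is a sum of $m$ kernels with diagonal at most $1/m$. Use the reference system $b_i=0$ and $r_{i,v}^2=1/m$. It costs no evaluations and has $B=1$ and $R=n\ge\mathrm{OPT}$. Part (a) follows from Lemma A.3.

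For (b), write $K'=XX^\top$, where the rows of $X$ are the feature vectors, and put $\Sigma=X^\top X/n$. Let $\widehat\Sigma$ be the average of $x_ix_i^\top$ over $m$ independent uniform samples. Since $\|x_i\|\le1$, we have $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le1/m$.

Let $W$ contain the leading $k$ orthonormal eigenvectors of $\widehat\Sigma$, omitting those with eigenvalue zero. They are combinations of the $m$ samples and can be computed from their Gram matrix. With probability at least $0.99$,
$$\|XW\|_F^2\ge\sum_{j\le k}\lambda_j(K')-2n\sqrt k\,\|\widehat\Sigma-\Sigma\|_F\ge\sum_{j\le k}\lambda_j(K')-20\varepsilon n.$$

Apply Theorem 4.1 to $W$ with $\beta=1$. Let row $i$ of $Y$ be the average of $\lceil Lk/\varepsilon\rceil$ draws of $Z_i$. Then $\mathbb E\|Y-XW\|_F^2\le12\varepsilon n$, and the draws use $\widetilde O(nk/\varepsilon)$ evaluations in expectation.

Choose $U$ with $k$ orthonormal columns whose span contains the columns of $Y$. Then
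$$
\begin{aligned}
\operatorname{Tr}K'-\operatorname{Tr}(U^\top K'U)&=\|X-UU^\top X\|_F^2\le\|X-YW^\top\|_F^2\\
&=\operatorname{Tr}K'-\|XW\|_F^2+\|XW-Y\|_F^2.
\end{aligned}
$$
Markov's inequality, applied to the last term and to the number of evaluations, proves (b). $\square$

*Proof of Corollary 5.3.* Apply Lemma A.1 with all weights equal to one. If $R=0$, the Gram matrices of the references determine the whole input, so assume $R>0$.

Let $\operatorname{dist}_w$ and $\operatorname{cost}_w$ refer to the norm $\|z\|_w^2=\sum_vw_v\|z_v\|^2$. For $w\in[1/\kappa,1]^V$, inequality (5) and the bound $R=O(\log n)\,\mathrm{OPT}$ give
$$\operatorname{dist}_w^2(x_i,C)\le8BF(C)\,\pi_i\le O(B\kappa\log n)\operatorname{cost}_w(C)\,\pi_i.$$

Cover $[1/\kappa,1]^V$ by a grid with ratio $1+\varepsilon$ in each coordinate. It has $(O(\varepsilon^{-1}\log2\kappa))^V$ points. Draw a weighted sample of size $\operatorname{poly}(V,\kappa,k,1/\varepsilon,\log n)$ from $\pi$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ it estimates $\operatorname{cost}_w(C)$ within a factor $1\pm\varepsilon$ for every sparse $C$ and every grid point $w$. Rounding $w$ extends this to all weights, with factor $1\pm O(\varepsilon)$.

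On both the full data and the sample, the best sparse tuple is within a factor $1+\varepsilon$ of the optimum. The Gram matrices of the sample therefore determine every $\mathrm{OPT}_w$ within a factor $1\pm O(\varepsilon)$. Choose the $w\in\Gamma$ with the smallest sample optimum, apply Theorem 5.1 to it with $\alpha=1$, and rescale $\varepsilon$. $\square$

### A.5. The proof of Theorem 5.4

We use the following published result.

**Lemma A.4** (Fernández et al., 2019, Theorem 4.5). *Let $k$ and $1/\varepsilon$ exceed an absolute constant, and let $n$ be sufficiently large in terms of them. An adaptive randomized algorithm that finds a $(1+\varepsilon)$-approximate kernel $k$-means partition with probability at least $2/3$ needs $\Omega(nk/\varepsilon)$ evaluations. This holds for a single kernel matrix with unit diagonal.*

For the remaining bounds, Yao's principle lets us fix a deterministic algorithm that makes at most $Q$ evaluations on every input and succeeds with probability at least $2/3$ on a random instance. We write $e_j$ for the standard basis vectors.

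**Proof of (a).** In every view, let $x_{i,v}=e_{\min\{i,k-1\}}$. Choose $I\in\{k,\dots,n\}$ and $v^*\in[V]$ uniformly, and replace $x_{I,v^*}$ by $e_k$. There are now exactly $k$ distinct points. The optimum is zero, and the unique optimal partition determines $I$.

On the unmodified instance, the algorithm touches at most $2Q$ sample–view pairs. If $(I,v^*)$ is not among them, the modification does not change the output. That output is correct for at most one value of $I$. Hence
$$\frac23\le\frac{2Q+V}{(n-k+1)V},$$
which gives $Q=\Omega(nV)$. Applying Lemma A.4 to $V$ identical kernels gives the term $nk/\varepsilon$.

**Proof of (b).** By Bertrand's postulate, there is a prime $p=\Omega(\sqrt k)$ with $p^2\le k-1$. Let $D=\lfloor\log_2n\rfloor$, and choose distinct polynomials $f_1,\dots,f_n$ of degree at most $D$ over $\mathbb F_p$. Let row $i$ of $X\in\mathbb R^{n\times p^2}$ be the indicator of $\{(a,f_i(a)):a\in\mathbb F_p\}$, scaled to unit length. Give every view the feature matrix $X$.

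Choose $I\in[n]$, $v^*\in[V]$ and $a\in\mathbb F_p$ uniformly. In view $v^*$, negate coordinate $(a,f_I(a))$ of row $I$. Since $V\ge2$, the column space of $K$ is spanned by the columns of $X$ and by $e_I$. Its dimension is at most $k$, so the minimum is zero, and a successful output $U$ has $e_I$ in its span.

The modification changes no diagonal entry. It changes $K_v(i,j)$ only if $v=v^*$, $I\in\{i,j\}$ and $f_i(a)=f_j(a)$. For a fixed entry with $i\ne j$, this has probability at most $2D/(nVp)$. The output on the unmodified instance has at most $k$ standard basis vectors in its span. Therefore
$$\frac23\le\frac{2QD}{nVp}+\frac kn,$$
and $Q=\Omega(nV\sqrt k/\log n)$.

**Proof of (c).** In each view $v$, give samples $1,\dots,k$ the colors $1,\dots,k$. Give every other sample an independent uniform color in $[k]$. Write $z_{v,i}$ for the color of sample $i$ in view $v$. Independently choose a uniform index $I_v\in\{k+1,\dots,n\}$. A kernel entry is one if the two colors agree and zero otherwise.

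Let $\mathcal I_0$ be the instance in which, for every $v$, sample $I_v$ is recolored $k+1$ in view $v$. Let $\mathcal I_v$ be the same instance with the recoloring omitted in view $v$. On $\mathcal I_v$, view $v$ has a labeling of cost zero, while every labeling has positive cost in every other view. A successful algorithm must therefore output $\gamma=e_v$. Our random instance is $\mathcal I_v$ for a uniform $v$.

The runs on $\mathcal I_0$ and $\mathcal I_v$ agree until a *hit*. This is an evaluation in view $v$ of a pair $\{I_v,j\}$ with $j\ne I_v$ and $z_{v,j}=z_{v,I_v}$. Put $\tau=nk/256$. If a hit occurs among the first $\lfloor\tau\rfloor$ evaluations in view $v$, then one of two events holds.

1. In the run on $\mathcal I_0$, a hit occurs among the first $\lfloor k/8\rfloor$ evaluations in view $v$ that involve $I_v$. The original color $z_{v,I_v}$ is uniform and independent of $\mathcal I_0$, so this has probability at most $1/8$.

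2. In the run on $\mathcal I_v$, more than $k/8$ of the first $\lfloor\tau\rfloor$ evaluations in view $v$ involve $I_v$. At most $16\tau/k=n/16$ samples are involved that often. The index $I_v$ is independent of $\mathcal I_v$ and uniform on at least $n/2$ values, so this has probability at most $1/8$.

Let $Q_v$ be the number of evaluations in view $v$ during the run on $\mathcal I_0$. It follows that
$$\Pr(\text{success on }\mathcal I_v)\le\frac14+\Pr(Q_v>\tau)+\Pr(\text{the run on }\mathcal I_0\text{ outputs }\gamma=e_v).$$
Average over $v$ and use $\sum_vQ_v\le Q$ to obtain
$$\frac23\le\frac14+\frac Q{V\tau}+\frac1V.$$
Since $V\ge4$, we conclude that $Q\ge V\tau/6=\Omega(nVk)$. $\square$
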